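\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pil}{\tilde\theta}
\allowdisplaybreaks

\title{Learning Dynamic Treatment Regimes from Trial Records\\ under Hidden Heterogeneity: Coverage Is the Exponent}
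\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many trial patients are needed to evaluate and to learn history-dependent treatment policies when every patient is a partially observed Markov decision process with a hidden parameter drawn from an arbitrary population. We consider finite models whose transition probabilities are positive and analytic in a $d$-dimensional parameter, and horizons $T\geq\log^8(1/\eps)$. Evaluation to accuracy $\eps$ takes $\eps^{-2\kappa+o(1)}$ patients, whatever the horizon, and learning an $\eps$-optimal policy takes $T^{d/2}\eps^{-2\kappa+o(1)}$ patients for worst-case rewards. The exponent $\kappa$ is an explicit ratio of Fisher informations, and it is exact for every model and every trial whose arms identify the parameter. For a tabular model and a single arm, $\kappa$ equals the concentrability coefficient. Hidden heterogeneity therefore moves this coefficient from the constant of the sample complexity into its exponent. Trial design can remove almost all of this cost. With two treatments and a binary response, fair-coin randomization has sample complexity $\eps^{-4+o(1)}$, while the best trial with $k$ arms has $\kappa=\sec^2(\pi/(2k+2))$.
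\end{abstract}

\section{Introduction}\label{sec:intro}

A dynamic treatment regime chooses each treatment from what has been observed about the patient so far \cite{murphy}. Such regimes are valuable because patients differ in ways that are invisible at enrollment and emerge only through their response to treatment. Xie, Wang, Ding, Wang, and Li \cite{xie} describe this by a contextual Markov decision process (MDP), in which the patient is a hidden context, and ask how many patients it takes to learn a policy that generalizes. They assume that the sampled contexts are known exactly and prove two bounds. One is exponential in the horizon $T$. The other, for a context of dimension $d\geq2$ and rewards averaged over time, requires about $(T/\eps)^d$ contexts for accuracy $\eps$. The guarantees for meta reinforcement learning (RL) in \cite{tamar,rimon} also take the training tasks as given.

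A clinical trial, however, does not deliver contexts. It delivers one noisy record per patient, collected under the protocol of the trial and not under the policy of interest. The 32 patient contexts in \cite{xie} are themselves fitted to such records. The fitting error is not a lower-order effect. A record of length $T$ locates a patient to within $T^{-1/2}$, and this is also the scale at which a history-dependent policy can tell patients apart. The question behind the generalization bounds is thus how many \emph{records} are needed, and how the trial that produces them should be run.

Existing theory answers this question in other regimes. If all patients follow the same MDP, the sample size is proportional to $C/\eps^2$, where the concentrability coefficient $C$ measures how well the trial covers the states and actions that other policies visit \cite{chenjiang}. For hidden contexts, the guarantees of \cite{kwon} grow exponentially in the number of contexts, those of \cite{kausik} require finitely many separated contexts, and obstacles to identification are discussed in \cite{dorfman}. History-dependent policies are evaluated in \cite{zhangjiang} under coverage and revealing conditions on a finite latent state. Hu and Wager \cite{huwager} allow arbitrary heterogeneity and prove model-free minimax rates whose exponent depends on overlap and mixing. Their target policies are memoryless, so they do not learn about the patient, and heterogeneity adds only an $N^{-1/2}$ term for $N$ patients. In this manuscript, we treat a continuum of contexts together with all history-dependent policies, and make three contributions.

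First, we find the exact exponent of the sample complexity. We define an \emph{information ratio} $\kappa\geq1$, which compares how precisely the trial measures an individual patient with how precisely any protocol could. Evaluation takes $\eps^{-2\kappa+o(1)}$ records, with no dependence on the horizon, and learning takes $T^{d/2}\eps^{-2\kappa+o(1)}$ records. The lower bounds hold for each fixed family of dynamics and each fixed trial. The upper bound extends to the robust game of \cite{xie}.

Second, we compute $\kappa$ for tabular models. For a single arm it equals $C$, so that the familiar $C/\eps^2$ becomes $\eps^{-2C}$. For several arms, it is a concentrability coefficient relative to a harmonic mean of the arms.

Finally, we show that the exponent is a matter of design. Finitely many arms, fixed in advance, bring $\kappa$ arbitrarily close to one. Then $T^{d/2}\eps^{-2-\gamma}$ noisy records suffice for any given $\gamma>0$, compared with the $(T/\eps)^d$ exact contexts above. For two treatments with a binary response, we find the optimal trial for every number of arms.

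The closest antecedents are in deconvolution. Polynomial rates are known to arise when both the target functional and the noise have Gaussian Fourier decay \cite{butucea}. Faridani \cite{faridani} uses this mechanism to predict the power that normal test statistics would have in larger samples, and noise-dependent exponents also occur in population recovery \cite{psw}. In panel data, \cite{dhaene,beyhum} correct bias to high order by approximately inverting the likelihood operator. Our setting is not a convolution model, since the states are hidden, the information varies across patients, and the target policy chooses adaptively what to measure. A normal approximation does not suffice either, because $\eps$ may be smaller than every power of $1/T$. We instead bound the likelihood of adaptive policies at complex parameters, and construct nearly unbiased estimators of Fourier waves with optimal noise amplification. We use three known tools: conditional forgetting in hidden Markov models \cite{douc}, the Poisson product estimator \cite{beskos}, and Gaussian wave packets \cite{folland}.

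Section~\ref{sec:formulation} sets up the problem, Section~\ref{sec:results} presents the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in Appendix~\ref{app:proof}.

\section{Problem Formulation}\label{sec:formulation}

We describe the patients in Section~\ref{sec:cmdp}, the trial in Section~\ref{sec:trial}, and the exponent in Section~\ref{sec:ratio}.

\subsection{Contextual Markov Decision Processes}\label{sec:cmdp}

Let the state space $\cX$, the action space $\cA$, and the observation space $\cY$ be finite. A patient has a hidden context $c=(\theta,u)\in\Theta\times[0,1]^{\{0,1\}}$, drawn from an unknown population $\cD$. The states evolve as $x_0\sim\mu_\theta$ and $x_{t+1}\sim P_\theta(\cdot\mid x_t,a_t)$. The clinician observes $y_t=O(x_t)$ for a fixed map $O$, and a policy $\pi$ draws $a_t$ based on the history $h_t=(y_0,a_0,\ldots,y_t)$. Measurement errors, possibly with a patient-specific law, are covered by including the noisy reading in the state.

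At visit $T$, the policy makes a final decision $a_T\in\{0,1\}$, such as whether to operate. Given the context and the past, its outcome is $Z\sim\mathrm{Bernoulli}(u(a_T))$. The value of $\pi$ is
\begin{align}\label{eq:value}
J(\pi;c):=\EE^\pi_c\Big[\frac1T\sum_{t=0}^{T-1}r_\theta(x_t,a_t)+Z\Big],\qquad J(\pi;\cD):=\EE_{c\sim\cD}[J(\pi;c)].
\end{align}
The case $u\equiv0$ is the objective of \cite{xie} divided by $T$. The case $r\equiv0$ is a treatment regime judged by its final outcome. The family $(P_\theta,\mu_\theta,r_\theta)$ is known, as it is for a mechanistic simulator, while $\cD$ is arbitrary.

\begin{assumption}\label{ass}
The set $\Theta\subset\RR^d$ is compact and convex with nonempty interior. On an open set containing $\Theta$, the functions $P_\theta(x'\mid x,a)$, $\mu_\theta(x)$, and $r_\theta(x,a)$ are real analytic in $\theta$, and $P_\theta(\cdot\mid x,a)$ and $\mu_\theta$ are strictly positive probability vectors. On $\Theta$, we have $0\leq r_\theta\leq1$.
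\end{assumption}

\subsection{Trials and Their Records}\label{sec:trial}

A \emph{protocol} $b$ is a policy that runs in cycles of a fixed length. In every cycle it applies the same, possibly randomized, rule to the history of that cycle. Memoryless policies, as used in micro-randomized trials \cite{klasnja}, are the protocols of cycle length one. The states at the starts of the cycles form a positive Markov chain, whose invariant law we denote by $\nu^b_\theta$. Let $Q^{b,n}_\theta$ be the law of $h_n$ under $b$ when $x_0\sim\nu^b_\theta$, and let
\begin{align*}
I_b(\theta):=\lim_{n\to\infty}\frac1n\,\EE_{Q^{b,n}_\theta}\big[\nabla\log Q^{b,n}_\theta\,(\nabla\log Q^{b,n}_\theta)^\top\big]
\end{align*}
be the Fisher information per visit. The limit exists by Lemma~\ref{lem:info}. We call $b$ \emph{regular} on a set $\Theta'$ if $I_b\succ0$ on $\Theta'$ and any two distinct points of $\Theta'$ have different laws $Q^{b,n}_\theta$ for some $n$.

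A \emph{trial} consists of protocols $b_1,\ldots,b_k$ that are regular on $\Theta$, called arms, and follow-up fractions $\tau_1,\ldots,\tau_k\in(0,1]$. Each of $N$ independent patients is assigned to a uniformly random arm $j$ and treated by $b_j$ for $\lfloor\tau_jT\rfloor$ visits. The final decision is then made by a fair coin. The \emph{record} of the patient consists of the arm, the history, the final decision, and its outcome. The arms may be deterministic, and need not share any action with the target policy.

Let $N_{\rm eval}(\eps,T)$ be the least $N$ such that every policy $\pi$ has an estimator $\hat J$ with $\sup_\cD\EE|\hat J-J(\pi;\cD)|\leq\eps$. Let $N_{\rm learn}(\eps,T)$ be the least $N$ for which some algorithm returns a policy $\hat\pi$ with
\begin{align*}
\sup_\cD\ \EE\Big[\sup_\pi J(\pi;\cD)-J(\hat\pi;\cD)\Big]\leq\eps.
\end{align*}

\subsection{The Information Ratio}\label{sec:ratio}

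For $\omega\in\RR^d$, we define
\begin{align*}
V_j(\theta,\omega):=\omega^\top\big(\tau_jI_{b_j}(\theta)\big)^{-1}\omega,\qquad V_*(\theta,\omega):=\inf_{b:\ I_b(\theta)\succ0}\omega^\top I_b(\theta)^{-1}\omega,
\end{align*}
where the infimum is over protocols of all cycle lengths. Thus $V_j/T$ is the asymptotic variance with which arm $j$ measures the feature $\omega\cdot\theta$ of one patient, and $V_*/T$ is the least such variance available at deployment. The \emph{information ratio} of the trial is
\begin{align}\label{eq:kappa}
\kappa:=\max_{\theta\in\Theta}\ \max_{\omega\neq0}\ \min_{1\leq j\leq k}\ \frac{V_j(\theta,\omega)}{V_*(\theta,\omega)}.
\end{align}
Clearly $\kappa\geq1$. By Lemma~\ref{lem:info}, the ratio is continuous and the maximum is attained.

\section{Sample Complexity and Trial Design}\label{sec:results}

Throughout this section, Assumption~\ref{ass} holds, and the model and the trial are fixed. The term $o(1)$ tends to zero as $\eps\to0$, uniformly over
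\begin{align}\label{eq:range}
T\geq\log^8(1/\eps).
\end{align}

\subsection{The Information Ratio Is the Exact Exponent}\label{sec:main}

\begin{theorem}\label{thm:eval}
We have $N_{\rm eval}(\eps,T)=\eps^{-2\kappa+o(1)}$. The same holds when only populations with $u\equiv0$ are considered, provided that two protocols have different long-run average rewards at some $\theta\in\Theta$.
\end{theorem}

\begin{theorem}\label{thm:learn}
For every reward $r$, we have $N_{\rm learn}(\eps,T)\leq T^{d/2}\eps^{-2\kappa+o(1)}$. For $r\equiv0$, we have
\begin{align*}
N_{\rm learn}(\eps,T)=T^{d/2}\eps^{-2\kappa+o(1)}.
\end{align*}
\end{theorem}

The intuition is as follows. Suppose that the population oscillates in $\theta$ with frequency $\sqrt T\omega$. The best adaptive policy sees this oscillation attenuated by the factor $e^{-V_*/2}$, and arm $j$ sees it attenuated by $e^{-V_j/2}$. An oscillation worth $\eps$ at deployment can therefore leave a trace of only $\eps^\kappa$ in the trial, which takes $\eps^{-2\kappa}$ records to detect. To learn a policy, one must solve this problem in each of about $T^{d/2}$ distinguishable groups of patients.

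Both upper bounds come from one construction, which replaces the unavailable values $J(\pi;c_i)$ in the sample average approximation of \cite{xie} by statistics of the records.

\begin{proposition}\label{prop:surrogate}
Fix $\gamma>0$. For all sufficiently small $\eps$ and all $T$ satisfying \eqref{eq:range}, every policy $\pi$ has a randomized statistic $\psi_\pi$ of a single record such that
\begin{align*}
|\psi_\pi|\leq\eps^{1-\kappa-\gamma},\qquad\big|\EE_c[\psi_\pi]-J(\pi;c)\big|\leq\eps/4\quad\text{for every context }c.
\end{align*}
Moreover, for every population, the average $\hat J_N(\pi)$ of $\psi_\pi$ over the $N$ records satisfies
\begin{align}\label{eq:uniform}
\EE\sup_\pi\big|\hat J_N(\pi)-\EE[\psi_\pi]\big|\leq\eps^{1-\kappa-\gamma}\,T^{d/4}/\sqrt N.
\end{align}
\end{proposition}

Since \eqref{eq:uniform} is uniform over all policies, one may maximize $\hat J_N$ over any prescribed class, for instance under a safety constraint. One may also solve the robust game of \cite{xie}. There, kernels $P^{(1)}_\theta,\ldots,P^{(m)}_\theta$ are given, with average $P_\theta$. At each visit, an adversary $\sigma$ selects an index $i$, possibly at random, from the history and its own past choices, and the patient evolves under $(1-\rho)P_\theta+\rho P^{(i)}_\theta$. Suppose that every $P^{(i)}_\theta$ satisfies Assumption~\ref{ass} and that the trial runs under $P_\theta$. Let $\kappa_\rho$ be the information ratio of the model with actions $(a,i)\in\cA\times\{0,\ldots,m\}$, where $i=0$ selects $P_\theta$ and is the only index used in the trial.

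\begin{corollary}\label{cor:robust}
From $T^{d/2}\eps^{-2\kappa_\rho+o(1)}$ records, one can find a policy whose robust value $\min_\sigma J(\hat\pi,\sigma;\cD)$ is within $\eps$ of the optimum in expectation. In addition, $\kappa_\rho\to\kappa$ as $\rho\to0$.
\end{corollary}

\subsection{Concentrability Moves into the Exponent}\label{sec:tabular}

We call the model \emph{tabular} if the state is observed, $|\cX|\geq2$, and $\theta$ lists all $d=|\cX||\cA|(|\cX|-1)$ free transition probabilities. Let $d^b_\theta(x,a)$ be the long-run frequency of the pair $(x,a)$ under $b$. In this case, a protocol is regular exactly when all these frequencies are positive.

\begin{theorem}\label{thm:tabular}
In a tabular model, we have
\begin{align}\label{eq:harmonic}
\kappa=\max_{\theta\in\Theta}\ \max_{\pi\ \mathrm{memoryless}}\ \min_{w\in\Delta_k}\ \max_{x,a}\ \sum_{j=1}^kw_j\,\frac{d^\pi_\theta(x,a)}{\tau_j\,d^{b_j}_\theta(x,a)},
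\end{align}
where $\Delta_k$ is the probability simplex. For one arm $b$ with full follow-up, $\kappa$ is the concentrability coefficient $C=\max_{\theta,\pi,x,a}d^\pi_\theta(x,a)/d^b_\theta(x,a)$, and $C\geq|\cA|$.
\end{theorem}

Every single-arm trial therefore needs at least $\eps^{-2|\cA|+o(1)}$ patients, and halving its follow-up doubles the exponent. With several arms, the denominator in \eqref{eq:harmonic} is effectively a harmonic mean of their frequencies. In a homogeneous MDP one would pool the arms and obtain the arithmetic mean. Pooling fails here because the records in different arms belong to different patients.

\subsection{Trial Design Nearly Restores the Parametric Rate}\label{sec:design}

\begin{theorem}\label{thm:design}
Suppose that some protocol is regular on $\Theta$. Then for every $\gamma>0$, there is a trial with finitely many arms and $\kappa\leq1+\gamma$. The arms do not depend on $\cD$, $\eps$, $T$, or the rewards.
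\end{theorem}

In the simplest clinical model, the design problem has an exact solution.

\begin{theorem}\label{thm:two}
Let $\cX=\cY=\cA=\{0,1\}$, $O(x)=x$, and $P_\theta(1\mid x,a)=\theta_a$, with $\Theta\subset(0,1)^2$. The least information ratio of a trial with $k$ arms is
\begin{align*}
\kappa=\sec^2\Big(\frac{\pi}{2k+2}\Big).
\end{align*}
It is attained with full follow-up when arm $j$ gives treatment $1$ with probability $\sin^2\big(j\pi/(2k+2)\big)$ at every visit.
\end{theorem}

For $k=1$, the optimal trial tosses a fair coin at every visit, and evaluation needs $\eps^{-4+o(1)}$ patients. For $k=2$, half of the patients are treated with probability $1/4$ and half with probability $3/4$. Each treatment is given just as often as before, yet $\eps^{-8/3+o(1)}$ patients suffice.

This example also shows that some condition like \eqref{eq:range} is necessary. Under the fair coin, importance sampling needs $\cO(2^T/\eps^2)$ records, which is $\cO(\eps^{-3})$ when $T\leq\log_2(1/\eps)$. We have not optimized the power $8$.

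\section{Concluding Remarks}\label{sec:conclusion}

When patients have hidden contexts and only their records are available, the difficulty of evaluating and learning adaptive treatment is set by one number, the information ratio of the trial. The horizon does not affect evaluation and enters learning only through $T^{d/2}$. Coverage determines the exponent of $1/\eps$, and varying the protocol across patients can bring this exponent arbitrarily close to two.

These results are statistical and asymptotic. The $o(1)$ terms depend on the model, including its dimension, and we do not give an efficient algorithm for maximizing $\hat J_N$. The learning lower bound is for $r\equiv0$, and particular running rewards may make learning easier. We prove no matching lower bound for the robust game. Finally, Assumption~\ref{ass} makes each patient's process mix, so it does not cover the deterministic tumor model used in the experiments of \cite{xie}.

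\appendix

\section{Supplementary Proofs in Section~\ref{sec:results}}\label{app:proof}

We write
\begin{align*}
L:=\log(1/\eps)\leq T^{1/8},\qquad\zeta:=\lceil T^{1/7}\rceil,\qquad e_\omega(\theta):=\exp(\ii\sqrt T\,\omega\cdot\theta).
\end{align*}
Let $\Theta^+$ be a compact neighborhood of $\Theta$, inside the open set of Assumption~\ref{ass}, and let $\alpha>0$ be a lower bound for the transition probabilities on it. Once Lemma~\ref{lem:info}(i) is proved, we shrink $\Theta^+$ so that every $I_{b_j}$ is positive definite there.

We fix a sufficiently small $\eta>0$ and take $\eps$ small in terms of $\eta$, which also makes $T$ large. Constants in $\cO(\cdot)$ depend only on the model, the fixed protocols involved, and their follow-up fractions. The letter $K$ denotes a large constant that may also depend on $\eta$ and may change from line to line. Neither depends on $\eps$, $T$, $\cD$, or the target policy. A quantity is \emph{negligible} if it is bounded by $Ke^{-\zeta/K}$. Since $L=o(\zeta)$, it remains negligible after multiplication by $T^Ke^{\cO(L)}$.

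\subsection{Fisher Information of Adaptive Policies}

Let $A^{\pi,x}_n(\theta)$ be the Fisher information of $(h_n,x_n)$ under $\pi$ given $x_0=x$. We set
\begin{align*}
\Lambda_n(\theta,\beta):=\max_{\pi,x}\beta^\top A^{\pi,x}_n(\theta)\beta,\qquad\Lambda(\theta,\beta):=\sup_b\beta^\top I_b(\theta)\beta.
\end{align*}
The first lemma shows that no adaptive policy gathers information faster than the best protocol.

\begin{lemma}\label{lem:info}
The following hold uniformly over $\theta\in\Theta^+$.
\begin{enumerate}
\item[(i)] For every protocol $b$, the matrix $I_b$ exists and is continuous, and $A^{b,x}_n/n\to I_b$ for every $x$.
\item[(ii)] We have $\Lambda_n(\theta,\beta)=n\Lambda(\theta,\beta)+\cO(|\beta|^2)$.
\item[(iii)] We have $V_*(\theta,\omega)=\max_\beta\{2\omega\cdot\beta-\Lambda(\theta,\beta)\}$. The functions $\Lambda$ and $V_*$ are continuous, and are bounded above and below by positive multiples of $|\beta|^2$ and $|\omega|^2$, respectively.
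\end{enumerate}
\end{lemma}

\begin{proof}
Let us condition on $h_n$ and on any subset of the states. The actions depend on the states only through the history. Hence the conditional law of $(x_0,\ldots,x_n)$ is proportional to $\prod_tP_\theta(x_{t+1}\mid x_t,a_t)\prod_tq_t(x_t)$ for some functions $q_t\geq0$. This is a Markov chain. Each of its forward kernels has the form
\begin{align*}
\frac{P_\theta(x'\mid x,a_t)\,q(x')}{\sum_{x''}P_\theta(x''\mid x,a_t)\,q(x'')}\geq\alpha\,\frac{q(x')}{\sum_{x''}q(x'')}
\end{align*}
for some $q\geq0$, and the backward kernels satisfy the same minorization. Conditioning on one more state $x_s$ therefore changes the law of $(x_t,x_{t+1})$ by $\cO((1-\alpha)^{|t-s|})$ in total variation.

The score of the observed variables is the conditional expectation of the initial score plus $\sum_t\nabla\log P_\theta(x_{t+1}\mid x_t,a_t)$. Revealing one state thus changes the score by $\cO(1)$. This change is a martingale increment, so the Fisher information also changes by $\cO(1)$. Let us split the $n$ visits into $m$ intervals with starts $t_i$ and lengths $n_i$, and reveal the states at their ends. The chain rule for Fisher information gives
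\begin{align}\label{eq:additive}
A^{\pi,x}_n=\sum_{i=1}^m\EE\big[A^{\pi_i,x_{t_i}}_{n_i}\big]+\cO(m),
\end{align}
where $\pi_i$ is the continuation of $\pi$ after $h_{t_i}$. The constant depends only on the model. In particular, $A^{\pi,x}_n=\cO(n)$.

For (i), let $\ell$ be a multiple of the cycle length of $b$. The law of $x_{i\ell}$ converges to $\nu^b_\theta$ at rate $(1-\alpha)^i$, so \eqref{eq:additive} yields
\begin{align}\label{eq:cycle}
\frac1nA^{b,x}_n=\frac1\ell\sum_{x'}\nu^b_\theta(x')A^{b,x'}_\ell+\cO\Big(\frac1\ell+\frac\ell n\Big),
\end{align}
again with a constant depending only on the model. Hence $A^{b,x}_n/n$ converges uniformly to a continuous limit that does not depend on $x$. Revealing $x_0$ and $x_n$ shows that this limit is $I_b$.

For (ii), let $|\beta|=1$. By \eqref{eq:additive}, we have $\Lambda\leq\Lambda_n/n+\cO(1/n)$. Conversely, let $(\pi,x)$ attain $\Lambda_{n+1}$. The score of a given outcome does not depend on the policy, so we may take $\pi$ deterministic. Let $a$ be its first action and $\pi'$ its continuation. Two applications of \eqref{eq:additive} give
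\begin{align*}
\Lambda_n-\cO(1)\leq\Lambda_{n+1}\leq\sum_{x'}P_\theta(x'\mid x,a)\,\beta^\top A^{\pi',x'}_n\beta+\cO(1).
\end{align*}
Every quadratic form in the sum is at most $\Lambda_n$, and every weight is at least $\alpha$. Hence $\beta^\top A^{\pi',x'}_n\beta\geq\Lambda_n-\cO(1)$ for \emph{all} $x'$. By \eqref{eq:cycle}, the protocol $b$ that repeats $\pi'$ satisfies $\beta^\top I_b\beta\geq\Lambda_n/n-\cO(1/n)$.

For (iii), continuity of $\Lambda$ follows from (ii), and $\beta^\top I_{b_1}\beta\leq\Lambda=\cO(|\beta|^2)$. By \eqref{eq:additive} and \eqref{eq:cycle}, alternating long runs of two protocols approximates any convex combination of their informations. The closure $\mathcal I$ of $\{I_b(\theta)\}_b$ is therefore compact and convex. Since $I_{b_1}\succ0$ can be mixed in with arbitrarily small weight, we have $V_*=\inf_{I\in\mathcal I}\sup_\beta\{2\omega\cdot\beta-\beta^\top I\beta\}$. The minimax theorem gives the formula for $V_*$, and its remaining properties follow from those of $\Lambda$.
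\end{proof}

\subsection{Attenuation of High Frequencies}

Let $p_\theta$ denote the law of $o=(h_n,x_n)$ under a policy. Its support does not depend on $\theta$, and it extends holomorphically to a fixed complex neighborhood of $\Theta^+$. All sums over $o$ are restricted to this support.

\begin{lemma}\label{lem:complex}
There exists $\beta_0>0$, depending on $\eta$, such that for every policy, every $n$, every $\theta\in\Theta^+$, and every $|\beta|\leq\beta_0$,
\begin{align*}
\sum_o\frac{|p_{\theta+\ii\beta}(o)|^2}{p_\theta(o)}\leq K\exp\big(n\Lambda(\theta,\beta)+n\eta|\beta|^2\big).
\end{align*}
Under the protocol $b_j$, the same holds with $\beta^\top I_{b_j}(\theta)\beta$ in place of $\Lambda(\theta,\beta)$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, revealing the states $x_0,x_\ell,x_{2\ell},\ldots$ can only increase the left-hand side. The likelihood ratio relative to $\theta$ then factorizes over blocks of length $\ell$, and the probabilities of the policy cancel. The factor $R$ of one block is holomorphic, is real at real parameters, and satisfies $R(\theta)=1$. Hence
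\begin{align*}
|R(\theta+\ii\beta)|^2=R(\theta+\ii\beta)R(\theta-\ii\beta)\leq1+(\beta\cdot\nabla R(\theta))^2-\beta^\top\nabla^2R(\theta)\beta+K_\ell|\beta|^3.
\end{align*}
Given everything revealed before the block, $\nabla^2R(\theta)$ has mean zero, and $(\beta\cdot\nabla R(\theta))^2$ has mean at most $\Lambda_\ell(\theta,\beta)$. We choose $\ell$ large and then $\beta_0$ small. By Lemma~\ref{lem:info}(ii), the conditional mean of $|R(\theta+\ii\beta)|^2$ is at most $\exp(\ell\Lambda+\ell\eta|\beta|^2)$. We multiply these bounds over the blocks. The initial law and the last incomplete block contribute the factor $K$. For $b_j$, we take $\ell$ to be a multiple of its cycle length and use Lemma~\ref{lem:info}(i).
\end{proof}

Let $\delta_0>0$ be any constant small enough that the $3\delta_0$-neighborhood of $\Theta$ lies in $\Theta^+$, and that $\Lambda(\cdot,\beta)$ and $\beta^\top I_{b_j}(\cdot)\beta$ vary by at most $\eta|\beta|^2$ over distance $\delta_0$. Let $\chi$ be the square of a smooth even function, with $0\leq\chi\leq1$, $\chi=1$ on $\{|\theta|\leq\delta_0/2\}$, and support in $\{|\theta|\leq\delta_0\}$. Then $|\nabla\chi|^2\leq K\chi$. For $v$ in the $\delta_0$-neighborhood $\Theta_1$ of $\Theta$, we define
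\begin{align*}
g(\theta):=\exp(-\eta T|\theta|^2/2),\qquad w_v(\theta):=\frac{(\chi g)(\theta-v)}{\int\chi g}.
\end{align*}

\begin{lemma}\label{lem:decay}
Let the functions $\theta\mapsto f_\theta(o)$ be holomorphic and $\cO(1)$ on a fixed complex neighborhood of $\Theta^+$. For every policy, $n\leq T$, $v\in\Theta_1$, and $\omega\in\RR^d$,
\begin{align}\label{eq:decay}
\sum_o\frac{\big|\int w_v(\theta)p_\theta(o)f_\theta(o)e_{-\omega}(\theta)\,d\theta\big|^2}{\int w_v(\theta)p_\theta(o)\,d\theta}\leq K\exp\big(-V_*(v,\omega)+\cO(\eta)|\omega|^2\big)+Ke^{-T/K}.
\end{align}
Under $b_j$ with $n=\lfloor\tau_jT\rfloor$, the same holds with $V_j$ in place of $V_*$.
\end{lemma}

\begin{proof}
Let $\beta$ attain the maximum in Lemma~\ref{lem:info}(iii) at $v$. Then $|\beta|=\cO(|\omega|)$, and homogeneity gives $\omega\cdot\beta=\Lambda(v,\beta)=V_*(v,\omega)$. We put $\beta'=\beta/\sqrt T$, and first suppose that $|\beta'|\leq\beta_1$ for a small constant $\beta_1\leq\beta_0$.

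Let $H_o$ be the holomorphic extension of $g(\theta-v)p_\theta(o)f_\theta(o)e_{-\omega}(\theta)$. Differentiating $\int\chi(\theta-v)H_o(\theta-\ii s\beta')\,d\theta$ in $s$ and integrating by parts, we obtain
\begin{align}\label{eq:shift}
\Big|\int\chi(\theta-v)H_o(\theta)\,d\theta\Big|\leq\int\chi(\theta-v)|H_o(\theta-\ii\beta')|\,d\theta+|\beta'|\int_0^1\!\!\int|\nabla\chi(\theta-v)||H_o(\theta-\ii s\beta')|\,d\theta\,ds.
\end{align}
Here
\begin{align*}
|H_o(\theta-\ii s\beta')|\leq Kg(\theta-v)\,|p_{\theta-\ii s\beta'}(o)|\exp(-s\omega\cdot\beta+\eta|\beta|^2/2).
\end{align*}
We apply the Cauchy--Schwarz inequality with weight $w_v(\theta)p_\theta(o)$ to each term of \eqref{eq:shift}, sum over $o$, and use Lemma~\ref{lem:complex}. The first term contributes to \eqref{eq:decay} at most
\begin{align}\label{eq:mainterm}
K\exp\big(-2\omega\cdot\beta+\Lambda(v,\beta)+\cO(\eta)|\beta|^2\big),
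\end{align}
which is the desired main term. On the support of $\nabla\chi$, we have $g\leq\exp(-\eta T\delta_0^2/8)$. Since $|\nabla\chi|^2\leq K\chi$, the second term contributes at most $KT^{d/2}\exp(-\eta T\delta_0^2/8+\cO(T\beta_1^2))$. This is at most $Ke^{-T/K}$ for small $\beta_1$.

If $|\beta'|>\beta_1$, we use $t\beta$ instead, where $t<1$ and $|t\beta|=\beta_1\sqrt T$. Then $2\omega\cdot t\beta-\Lambda(v,t\beta)\geq\Lambda(v,t\beta)$, so \eqref{eq:mainterm} is also at most $Ke^{-T/K}$. For $b_j$, the argument is the same with $\tau_j\beta^\top I_{b_j}\beta$ in place of $\Lambda$.
\end{proof}

\subsection{Estimating a Wave from One Record}

The next lemma is the converse of Lemma~\ref{lem:decay}. It recovers $e_\omega(\theta)$ from one record with negligible bias, while amplifying the noise by essentially the inverse of the attenuation.

\begin{lemma}\label{lem:wave}
Let $b$ be regular on a compact convex set $\Theta'\subset\Theta$, let $\tau\in(0,1]$, and put $V(\theta,\omega)=\omega^\top(\tau I_b(\theta))^{-1}\omega$. From $\lfloor\tau T\rfloor$ visits under $b$ and independent randomization, one can compute $\pil\in\Theta'$ and a function $\hat e:\RR^d\to\mathbb C$ such that, uniformly over $\theta\in\Theta'$,
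\begin{enumerate}
\item[(i)] $\PP_\theta(|\pil-\theta|>s/\sqrt T)\leq Ke^{-s^2/K}$ for all $s>0$;
\item[(ii)] $|\hat e(\omega)|\leq\exp\big(V(\pil,\omega)/2+\cO(\eta)|\omega|^2\big)$ for all $\omega$, with probability one;
\item[(iii)] $\EE_\theta\big[\one\{\pil\in S\}(\hat e(\omega)-e_\omega(\theta))\big]$ is negligible, uniformly over sets $S$ and over $|\omega|^2=\cO(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All lengths below are rounded to whole cycles. We repeatedly use the following fact. The average of a bounded function of blocks of fixed length over $n$ visits deviates from its stationary mean by more than $s/\sqrt n$ with probability at most $Ke^{-s^2/K}$. This follows from Azuma's inequality, because the states at the starts of the cycles mix geometrically, and so the Doob martingale of the sum has bounded increments.

\emph{Step 1: a pilot estimate.} There is an $\ell$ such that
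\begin{align}\label{eq:bilip}
\|Q^{b,\ell}_\theta-Q^{b,\ell}_{\theta'}\|_1\geq|\theta-\theta'|/K\qquad\text{for all }\theta,\theta'\in\Theta'.
\end{align}
Indeed, for large $\ell$ the Fisher information of $Q^{b,\ell}_\theta$ is positive definite on $\Theta'$, which gives \eqref{eq:bilip} for close pairs. The left-hand side is nondecreasing in $\ell$, so regularity and compactness handle the other pairs. Let $\pil\in\Theta'$ minimize the distance between $Q^{b,\ell}_\theta$ and the empirical law of the $\ell$-blocks in the first $\eta\tau T$ visits. Then (i) follows from \eqref{eq:bilip}.

\emph{Step 2: a nearly efficient linear statistic.} Fix $\theta_0\in\Theta'$, and let $G$ be the Fisher information of $Q^{b,\ell}_{\theta_0}$, for a possibly larger $\ell$. We put
\begin{align*}
\phi:=G^{-1}\nabla\log Q^{b,\ell}_{\theta_0},\qquad m(\theta):=\EE_{Q^{b,\ell}_\theta}[\phi].
\end{align*}
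The map $m$ is analytic, its derivative at $\theta_0$ is $\Id$, and $\phi$ has covariance $G^{-1}$ at $\theta_0$.

On a stationary segment of $n'$ visits, let $W$ be the average of $\phi$ over $\ell$-blocks separated by gaps of $\ell'$ cycles. Since $\nu^b_\theta\geq\alpha$, the joint law of two blocks that are $i$ apart has density $1+\cO((1-\alpha)^{i\ell'})$ relative to the product law. We take $\ell'$ large and then $\ell$ much larger. For large $n'$, and for $\theta$ in a small ball around $\theta_0$, we obtain
\begin{align}\label{eq:linear}
\EE_\theta[W]=m(\theta),\qquad n'\operatorname{Cov}_\theta(W)\preceq I_b(\theta_0)^{-1}+\cO(\eta)\Id.
\end{align}
We shrink the ball so that $I_b^{-1}$ varies by at most $\eta$ on it, and $m$ has a holomorphic inverse with derivative $\Id+\cO(\eta)$. Finitely many of these balls, with halved radii, cover $\Theta'$. We use the first one whose halved version contains $\pil$. Let $H_s$ be the $s$-linear Taylor coefficient of $m^{-1}$ at $m(\pil)$. By Cauchy's estimates, $\|H_s\|\leq K^s$.

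\emph{Step 3: nearly unbiased estimates of $\theta-\pil$.} Let $n=\zeta^2$ and $B=(1-5\eta)\tau T/n$, so that $B$ is of order $\zeta^5$. We divide the remaining visits into $\lceil(1+\eta)n\rceil$ groups. Each group has one long segment of length $B$ and $\zeta$ short segments of length $\eta B/\zeta$, and each segment is preceded by a gap of $\zeta$ cycles. These fit into the record, as the gaps have total length $\cO(\zeta^4)$.

Up to a negligible error in total variation, the segments are stationary, mutually independent, and independent of $\pil$. Our estimator will satisfy (ii) by construction, and hence is $e^{\cO(L)}$ at the frequencies in (iii). In proving (iii), we may therefore assume exact independence and stationarity. By (i), we may also condition on a value of $\pil$ with $|\pil-\theta|\leq\sqrt{\zeta/T}\leq K\zeta^{-3}$.

For a segment of length $n'$, let $D=W-m(\pil)$ if this vector has norm at most $\sqrt{\zeta/n'}$, and let $D=0$ otherwise. The threshold is much larger than $\zeta^{-3}$. Hence truncation has negligible probability, and $\EE[D]=m(\theta)-m(\pil)$ up to a negligible error. In a group with long segment $D_0$ and short segments $D_1,\ldots,D_\zeta$, we set
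\begin{align*}
U:=H_1[D_0]+\sum_{s=2}^\zeta H_s[D_1,\ldots,D_s].
\end{align*}
We have $|D_0|\leq K\zeta^{-2}$ and $|D_s|\leq K\zeta^{-3/2}$ for $s\geq1$. The sum over $s\geq2$ is thus at most $K\zeta^{-3}=o(B^{-1/2})$. By independence, $\EE[U]$ is, up to a negligible error, the Taylor polynomial of degree $\zeta$ for $m^{-1}(m(\theta))-\pil$. Together with \eqref{eq:linear}, this gives
\begin{align}\label{eq:U}
|U|\leq K\zeta^{-2},\qquad\EE[U]=\theta-\pil+\text{negligible},\qquad B\,\EE[UU^\top]\preceq I_b(\pil)^{-1}+\cO(\eta)\Id.
\end{align}

\emph{Step 4: the Poisson product.} Let $U_1,U_2,\ldots$ be the variables of the groups, extended for the analysis to an infinite independent sequence. Let $\mathsf n$ be an independent Poisson variable with mean $n$. We define
\begin{align*}
\hat e_0(\omega):=e_\omega(\pil)\prod_{i=1}^{\mathsf n}\Big(1+\frac{\ii\sqrt T\,\omega\cdot U_i}{n}\Big),\qquad\Sigma:=\frac{T}{n^2}\sum_{i=1}^{\mathsf n}U_iU_i^\top.
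\end{align*}
Then $|\hat e_0(\omega)|^2\leq\exp(\omega^\top\Sigma\omega)$. The Poisson generating function and \eqref{eq:U} give
\begin{align*}
\EE[\hat e_0(\omega)]&=e_\omega(\pil)\exp\big(\ii\sqrt T\,\omega\cdot\EE[U]\big)=e_\omega(\theta)+\text{negligible},\\
\EE|\hat e_0(\omega)|^2&=\exp\big(T\,\EE[(\omega\cdot U)^2]/n\big)=e^{\cO(L)}.
\end{align*}
Let $E$ be the event that $\mathsf n\leq(1+\eta)n$ and $\Sigma\preceq(\tau I_b(\pil))^{-1}+C_0\eta\,\Id$, where $C_0=\cO(1)$ is sufficiently large. The summands of $\Sigma$ have norm at most $K/\zeta$. By \eqref{eq:U}, the sum of the first $\lceil(1+\eta)n\rceil$ of them has mean at most $(\tau I_b(\pil))^{-1}+\cO(\eta)\Id$, and so its entries have variance at most $K/\zeta$. Bernstein's inequality for each entry and the Poisson tail bound show that $\PP(E^c)$ is negligible.

We set $\hat e:=\one_E\hat e_0$. This function can be computed from the record and satisfies (ii). By the Cauchy--Schwarz inequality, $\EE|\hat e(\omega)-\hat e_0(\omega)|\leq e^{\cO(L)}\PP(E^c)^{1/2}$ is negligible, which proves (iii).
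\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:surrogate}]
Let us write $J(\pi;c)=f_r(\theta)+u(0)f_0(\theta)+u(1)f_1(\theta)$, where $f_r$ is the expected average reward and $f_a(\theta)=\PP^\pi_\theta(a_T=a)$. We expand each of these functions in wave packets, and estimate each packet from the arm that measures it best.

\emph{Expansion.} For $f\in\{f_r,f_0,f_1\}$ and $v\in\Theta_1$, let
\begin{align*}
F_f(v,\omega):=\Big(\frac{\sqrt T}{2\pi}\Big)^d\int(\chi g)(\theta-v)f(\theta)e_{-\omega}(\theta)\,d\theta.
\end{align*}
The function $f$ is an average of functions of the form $\sum_op_\theta(o)f_\theta(o)$ as in Lemma~\ref{lem:decay}. By the Cauchy--Schwarz inequality over $o$, $|F_f|^2$ is at most $K$ times the right-hand side of \eqref{eq:decay}. By Lemma~\ref{lem:complex}, $f$ is bounded at imaginary distance $\cO(T^{-1/2})$. Cauchy's estimates and integration by parts then give $|F_f|\leq KT^K(1+|\omega|)^{-2d-2}$. Combining the two bounds through $\min\{a+b,c\}\leq a+\sqrt{bc}$, we obtain
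\begin{align}\label{eq:F}
|F_f(v,\omega)|\leq K\exp\big(-V_*(v,\omega)/2+\cO(\eta)|\omega|^2\big)+Ke^{-T/K}(1+|\omega|)^{-d-1}.
\end{align}
In particular, $\int|F_f(v,\omega)|\,d\omega\leq K$. Let $z:=\int\chi g^2$, which is of order $T^{-d/2}$. We apply Fourier inversion, multiply by $g(\theta-v)$, and integrate over $v$. For $\theta\in\Theta$, this gives
\begin{align}\label{eq:inversion}
f(\theta)=\frac1z\int_{\Theta_1}\int_{\RR^d}F_f(v,\omega)\,g(\theta-v)e_\omega(\theta)\,d\omega\,dv.
\end{align}
Let $\Omega(v):=\{\omega:V_*(v,\omega)\leq2(1+\sqrt\eta)L\}$, on which $|\omega|^2=\cO(L)$. By \eqref{eq:F}, restricting \eqref{eq:inversion} to $\omega\in\Omega(v)$ changes it by at most $K\eps^{1+\sqrt\eta-\cO(\eta)}=o(\eps)$.

\emph{Estimation of a packet.} Let $(\pil,\hat e)$ be given by Lemma~\ref{lem:wave}, with $\Theta'=\Theta$, for the arm $j$ of the record. Let $\delta_T:=R\sqrt{L/T}$, where $R$ is large in terms of $\eta$. If $\xi\sim N(0,\eta\,\Id)$, then $g(\theta-v)=\EE_\xi[e_\xi(\theta-v)]$. We accordingly define
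\begin{align*}
X_{v,\omega}:=\one\{|\pil-v|\leq\delta_T\}\ \EE_\xi\big[\one\{|\xi|\leq\sqrt L\}\,e_{-\xi}(v)\,\hat e(\omega+\xi)\big].
\end{align*}
We have $\PP(|\xi|>\sqrt L)\leq K\eps^2$. By Lemma~\ref{lem:wave}(iii), in every arm and for every $\omega\in\Omega(v)$,
\begin{align*}
\big|\EE_\theta[X_{v,\omega}]-g(\theta-v)e_\omega(\theta)\big|\leq g(\theta-v)\PP_\theta(|\pil-v|>\delta_T)+K\eps^2\,\PP_\theta(|\pil-v|\leq\delta_T)+\text{negligible}.
\end{align*}
The integral of the right-hand side against $dv/z$ is at most $KL^{d/2}\eps^2$. For the first term, we use Lemma~\ref{lem:wave}(i) when $|\theta-v|\leq\delta_T/2$ and the Gaussian tail otherwise. For the second term, we use $\delta_T^d/z\leq KL^{d/2}$.

Let $j(v,\omega)$ be the first index minimizing $V_j(v,\omega)$. For a record with arm $j$, final decision $a$, and outcome $Z$, we set
\begin{align*}
\psi_f:=\operatorname{Re}\frac kz\int_{\Theta_1}\int_{\Omega(v)}\one\{j(v,\omega)=j\}F_f(v,\omega)X_{v,\omega}\,d\omega\,dv,\qquad\psi_\pi:=\psi_{f_r}+2Z\psi_{f_a}.
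\end{align*}
The arm is uniform, so the preceding estimates give $\EE_\theta[\psi_f]=f(\theta)+o(\eps)$. The final decision is a fair coin, so $\EE_c[\psi_\pi]=J(\pi;c)+o(\eps)$, uniformly in $\pi$ and $c$.

\emph{Size.} Let $\omega\in\Omega(v)$, $j=j(v,\omega)$, and $|\pil-v|\leq\delta_T$. Then
\begin{align*}
|X_{v,\omega}|\overset{(a)}{\leq}K\exp\big(V_j(\pil,\omega)/2+\cO(\eta)L\big)\overset{(b)}{\leq}K\exp\big(\kappa V_*(v,\omega)/2+\cO(\eta)L\big),
\end{align*}
where (a) follows from Lemma~\ref{lem:wave}(ii) and the Gaussian integral over $\xi$, and (b) follows from \eqref{eq:kappa} at $\pil$, uniform continuity, and $\delta_T\to0$. Let $\bar F(v,\omega)$ be the right-hand side of \eqref{eq:F}, which does not depend on the policy. Since $\kappa\geq1$, for $\omega\in\Omega(v)$ we obtain
\begin{align}\label{eq:envelope}
\one\{j(v,\omega)=j\}\,\bar F(v,\omega)\,|X_{v,\omega}|\leq K\eps^{1-\kappa-\cO(\sqrt\eta)}\,\one\{|\pil-v|\leq\delta_T\}.
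\end{align}
Both the volume of $\Omega(v)$ and $\delta_T^d/z$ are at most $KL^{d/2}$. Hence $|\psi_\pi|\leq KL^d\eps^{1-\kappa-\cO(\sqrt\eta)}$.

\emph{Uniformity.} The policy enters $\psi_\pi$ only through the deterministic coefficients $F_f$. We move the supremum over $\pi$ inside the integral, bound $|F_f|$ by $\bar F$, and bound the variance of each sample mean by \eqref{eq:envelope}. This gives
\begin{align*}
\EE\sup_\pi\big|\hat J_N(\pi)-\EE[\psi_\pi]\big|&\leq\frac{KL^{d/2}\eps^{1-\kappa-\cO(\sqrt\eta)}}{z\sqrt N}\int_{\Theta_1}\PP(|\pil-v|\leq\delta_T)^{1/2}\,dv\\
&\overset{(c)}{\leq}KL^{3d/4}\eps^{1-\kappa-\cO(\sqrt\eta)}\,T^{d/4}/\sqrt N,
\end{align*}
where (c) follows from the Cauchy--Schwarz inequality and $\int\PP(|\pil-v|\leq\delta_T)\,dv\leq K\delta_T^d$. It remains to take $\eta$ small in terms of $\gamma$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:eval} and \ref{thm:learn}]
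By Proposition~\ref{prop:surrogate}, we have $\EE|\hat J_N(\pi)-J(\pi;\cD)|\leq\eps/4+\eps^{1-\kappa-\gamma}/\sqrt N$. This is at most $\eps$ for $N\geq4\eps^{-2\kappa-2\gamma}$. For $N\geq16T^{d/2}\eps^{-2\kappa-2\gamma}$, we have
\begin{align}\label{eq:all}
\EE\sup_\pi|\hat J_N(\pi)-J(\pi;\cD)|\leq\eps/2,
\end{align}
so a maximizer of $\hat J_N$ has expected optimality gap at most $\eps$. Here $\gamma>0$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Every pair $(\pi,\sigma)$ is a policy in the enlarged model, so \eqref{eq:all} holds uniformly over such pairs, with $\kappa_\rho$ in the sample size. A solution of $\max_\pi\min_\sigma\hat J_N(\pi,\sigma)$ therefore has expected robust gap at most $\eps$. The constant in Lemma~\ref{lem:info}(ii) is uniform in $\rho$, and each $\Lambda_n$ is jointly continuous in $(\rho,\theta,\beta)$. Hence $\Lambda$, $V_*$, and $\kappa_\rho$ are continuous in $\rho$. At $\rho=0$ the index $i$ has no effect, so $\Lambda_n$ is the same as in the original model, and $\kappa_0=\kappa$.
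\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:eval} and \ref{thm:learn}]
Fix a small $\gamma>0$. In this proof, constants in $\cO(\gamma)$ depend only on $\kappa$. By continuity, there are an interior point $\theta_0$ of $\Theta$, a vector $\omega_0$, and a protocol $b_*$ with
\begin{align}\label{eq:choice}
V_*(\theta_0,\omega_0)=2,\qquad\min_jV_j(\theta_0,\omega_0)\geq2\kappa-\gamma,\qquad\omega_0^\top I_{b_*}(\theta_0)^{-1}\omega_0\leq2+\gamma.
\end{align}
We take $\eta$ small in terms of $\gamma$ and $b_*$. Let $\Theta'\subset\Theta$ be a closed ball around $\theta_0$ on which the three quantities in \eqref{eq:choice} vary by at most $\eta$ and $b_*$ is regular. Such a ball exists because $\theta\mapsto Q^{b_*,\ell}_\theta$ is an immersion near $\theta_0$ for large $\ell$. We take $\delta_0$ to be at most half its radius, and put
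\begin{align*}
\omega:=\sqrt{(1-\gamma)L}\ \omega_0,\qquad\lambda:=\eps^{1-\gamma/3}.
\end{align*}
Let $v_1,\ldots,v_M$ be points of the concentric ball of half the radius, at mutual distance at least $3\sqrt{L/T}$. We write $w_i=w_{v_i}$ and $\Psi_i(\theta)=\sin(\sqrt T\omega\cdot(\theta-v_i))$. By symmetry, $\int w_i\Psi_i=0$. Since $|\omega|\to\infty$, we also have $\int w_i\Psi_i^2=1/2+o(1)$.

\emph{The trial barely sees the waves.} Let $p^j_\theta$ be the law of the history in arm $j$, and put $\bar p_{ij}=\int w_ip^j_\theta\,d\theta$ and $\Delta_{ij}=\int w_i\Psi_ip^j_\theta\,d\theta$. For a policy $\pi$, put $G_i(\pi)=\int w_i\Psi_i\,\PP^\pi_\theta(a_T=1)\,d\theta$. By Lemma~\ref{lem:decay}, \eqref{eq:choice}, and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:small}
\sum_h\frac{\Delta_{ij}(h)^2}{\bar p_{ij}(h)}\leq\eps^{2\kappa-\cO(\gamma)},\qquad|G_i(\pi)|\leq\eps^{1-2\gamma}\qquad\text{for all }i,j,\pi.
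\end{align}

\emph{A policy can detect them.} We apply Lemma~\ref{lem:wave} to $b_*$ and $\Theta'$ with $\tau=1-\gamma/10$. Since $(1-\gamma)(1+\gamma/2)/\tau\leq1-2\gamma/5$, we have $\lambda|\hat e(\omega)|\leq1$. For $s\in\{\pm1\}^M$, let
\begin{align*}
\varphi_s:=\lambda\sum_{i=1}^Ms_i\,\one\{|\pil-v_i|\leq\sqrt{L/T}\}\operatorname{Im}\big(\hat e(\omega)e_{-\omega}(v_i)\big).
\end{align*}
At most one indicator is nonzero, so $|\varphi_s|\leq1$. By Lemma~\ref{lem:wave}(iii),
\begin{align}\label{eq:test}
\EE_\theta[\varphi_s]=\lambda\sum_is_i\Psi_i(\theta)\,\PP_\theta\big(|\pil-v_i|\leq\sqrt{L/T}\big)+\text{negligible}.
\end{align}
When $\theta\sim w_i$, the $i$-th event has probability $1-o(1)$ by Lemma~\ref{lem:wave}(i). Let $\pi_s$ run $b_*$ and then choose $a_T=1$ with probability $(1+\varphi_s)/2$. We obtain
\begin{align}\label{eq:gain}
s_iG_i(\pi_s)=\lambda\big(1/4+o(1)\big)\geq\lambda/5\qquad\text{for every }i.
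\end{align}

\emph{The populations.} Under $\cD_s$, we draw $i$ uniformly, draw $\theta\sim w_i$, and set $u(1)=1-u(0)=(1+s_i\Psi_i(\theta))/2$. A record $(j,h,a,Z)$ then has probability
\begin{align*}
\mathsf P_s(j,h,a,Z)=\frac1{4kM}\sum_i\big(\bar p_{ij}(h)+(-1)^{a+Z}s_i\Delta_{ij}(h)\big),
\end{align*}
where every summand is nonnegative. If $s$ and $s'$ differ in one coordinate, then \eqref{eq:small} gives $\sum(\mathsf P_s-\mathsf P_{s'})^2/(\mathsf P_s+\mathsf P_{s'})\leq2\eps^{2\kappa-\cO(\gamma)}/M$. This sum dominates the squared Hellinger distance, which is subadditive over independent records. Hence
\begin{align}\label{eq:tv}
d_{\rm TV}\big(\mathsf P_s^{\otimes N},\mathsf P_{s'}^{\otimes N}\big)\leq t_N:=\sqrt{2N\eps^{2\kappa-\cO(\gamma)}/M}.
\end{align}

\emph{Learning.} We take $M\geq(T/L)^{d/2}/K$. For $r\equiv0$, we have $J(\pi;\cD_s)=1/2+M^{-1}\sum_is_iG_i(\pi)$. Let $s$ be uniformly random, and let $\hat\pi$ be the output of any algorithm. Pairing the sign vectors that differ in coordinate $i$, we obtain $\EE[s_iG_i(\hat\pi)]\leq\eps^{1-2\gamma}t_N$ from \eqref{eq:small} and \eqref{eq:tv}. By \eqref{eq:gain}, the average optimality gap is at least $\lambda/5-\eps^{1-2\gamma}t_N$. Since $\lambda/\eps\to\infty$, a gap of at most $\eps$ forces $t_N\geq\eps^{2\gamma}$. Therefore $N\geq T^{d/2}\eps^{-2\kappa+\cO(\gamma)}$.

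\emph{Evaluation.} We take $M=1$ and any $r$. The populations $\cD_+$ and $\cD_-$ have the same law of $\theta$, so $J(\pi_+;\cD_+)-J(\pi_+;\cD_-)=2G_1(\pi_+)\geq2\lambda/5$. The expected errors of any estimator under the two populations sum to at least $(2\lambda/5)(1-t_N)$. Accuracy $\eps$ thus forces $t_N\geq1/2$, and so $N\geq\eps^{-2\kappa+\cO(\gamma)}$.

\emph{Evaluation with $u\equiv0$.} Suppose that $b'$ and $b''$ have different long-run average rewards somewhere in $\Theta$. These averages are analytic, so they differ on a dense open subset. We may therefore choose $\theta_0$ and $\Theta'$ so that one of them, say $b'$, is strictly better throughout $\Theta'$. Let $M=1$, and let $\theta$ have density $w_1(1\pm\Psi_1)$. In arm $j$, the history has law $\bar p_{1j}\pm\Delta_{1j}$, so \eqref{eq:tv} still holds.

Let $\pi$ run $b_*$ for $\lfloor\tau T\rfloor$ visits and play a fixed action for $\zeta$ visits. It then follows $b'$ with probability $(1+\varphi_+)/2$ and $b''$ otherwise. Let $\pi^0$ do the same with a fair coin. After the $\zeta$ visits, the state is independent of $\varphi_+$ up to a negligible error. A constant fraction of the horizon remains, and hence
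\begin{align*}
J(\pi;c)-J(\pi^0;c)=\Gamma(\theta)\,\EE_\theta[\varphi_+]+\text{negligible},\qquad1/K\leq\Gamma(\theta)\leq1,
\end{align*}
where $2\Gamma(\theta)$ is the expected advantage of $b'$ over $b''$ in the remaining visits, divided by $T$. By \eqref{eq:test}, the mean of this difference changes by at least $\lambda/K$ between the two populations. Thus the value of $\pi$ or of $\pi^0$ changes by at least $\lambda/K$, and the preceding two-point argument applies. Letting $\gamma\to0$ gives all the claimed lower bounds.
\end{proof}

\subsection{Computation of the Information Ratio}

\begin{proof}[Proof of Theorem~\ref{thm:tabular}]
In a tabular model, $I_b(\theta)$ is block diagonal with blocks $d^b_\theta(x,a)\Sigma_{xa}^{-1}$, where $\Sigma_{xa}\succ0$ is the multinomial covariance of the free coordinates of $P_\theta(\cdot\mid x,a)$. Hence $\omega^\top I_b^{-1}\omega=\sum_{x,a}\alpha_{xa}/d^b_\theta(x,a)$, where $\alpha_{xa}=\omega_{xa}^\top\Sigma_{xa}\omega_{xa}$ ranges over all nonnegative vectors. Let us fix $\theta$ and a protocol $b$ with positive frequencies, and let $q$ be the probability vector proportional to $\alpha_{xa}/d^b_\theta(x,a)$. Then
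\begin{align*}
\max_{\omega\neq0}\min_j\frac{V_j(\theta,\omega)}{\omega^\top I_b^{-1}\omega}=\max_q\min_j\sum_{x,a}q_{xa}\frac{d^b_\theta(x,a)}{\tau_jd^{b_j}_\theta(x,a)}=\min_{w\in\Delta_k}\max_{x,a}\sum_jw_j\frac{d^b_\theta(x,a)}{\tau_jd^{b_j}_\theta(x,a)}
\end{align*}
by the minimax theorem. The supremum of the left-hand side over $\theta$ and $b$ is $\kappa$. The frequencies of a protocol satisfy the stationary flow equations, so they are also those of the memoryless policy $\pi(a\mid x)\propto d^b_\theta(x,a)$. Policies with positive frequencies are dense among memoryless policies, which proves \eqref{eq:harmonic}. Finally, if $\pi_a$ always plays $a$, then $C=C\sum_{x,a}d^b_\theta(x,a)\geq\sum_{x,a}d^{\pi_a}_\theta(x,a)=|\cA|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $b_0$ be regular on $\Theta$. Given $\theta\in\Theta$ and a unit vector $\omega$, we choose $b$ with $\omega^\top I_b(\theta)^{-1}\omega<(1+\gamma)V_*(\theta,\omega)$. For a common multiple $m$ of the two cycle lengths, let $b^{(m)}$ be the protocol whose cycle runs $b_0$ for $m$ visits, $b$ for $m^2$ visits, and $b_0$ for $m$ visits. By \eqref{eq:additive} and \eqref{eq:cycle}, we have $I_{b^{(m)}}\to I_b$, so the strict inequality holds for $b^{(m)}$ when $m$ is large. The same relations give $(m^2+2m)I_{b^{(m)}}\succeq mI_{b_0}-o(m)\Id\succ0$ on all of $\Theta$.

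The powers of a positive analytic stochastic matrix converge in $C^1(\Theta)$. Hence the cycle kernel of $b^{(m)}$ converges in $C^1(\Theta)$ to the kernel whose rows all equal $\nu^{b_0}_\theta$, and its invariant law converges in $C^1(\Theta)$ to $\nu^{b_0}_\theta$. It follows that $Q^{b^{(m)},\ell}_\theta\to Q^{b_0,\ell}_\theta$ in $C^1(\Theta)$ for fixed $\ell$. Since $\Theta$ is convex, \eqref{eq:bilip} passes from $b_0$ to $b^{(m)}$. Thus $b^{(m)}$ is regular for large $m$.

By continuity, this protocol satisfies the strict inequality on a neighborhood of $(\theta,\omega)$. Finitely many such neighborhoods cover the product of $\Theta$ and the unit sphere. We use their protocols as arms, with full follow-up.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Shorter follow-up can only increase $\kappa$, so we take $\tau_j=1$. Let us fix $\theta$ and write $\sigma_a^2=\theta_a(1-\theta_a)$. A protocol that plays action $1$ with long-run frequency $p$ has information $\operatorname{diag}((1-p)/\sigma_0^2,\ p/\sigma_1^2)$. We normalize $\omega$ so that $|\omega_1|\sigma_1=q$ and $|\omega_0|\sigma_0=1-q$ with $q\in[0,1]$. Then
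\begin{align*}
\omega^\top I_b^{-1}\omega=\frac{q^2}{p}+\frac{(1-q)^2}{1-p}=1+\frac{(q-p)^2}{p(1-p)},
\end{align*}
and hence $V_*=1$.

Let arm $j$ have frequency $p_j=(1-\cos t_j)/2$ with $t_j\in(0,\pi)$, and let $\vartheta\in(0,\pi/2)$. The inequality $V_j\leq\sec^2\vartheta$ reads $|1-2q-\cos t_j|\leq\tan\vartheta\sin t_j$, or equivalently
\begin{align*}
\cos(t_j+\vartheta)\leq(1-2q)\cos\vartheta\leq\cos(t_j-\vartheta).
\end{align*}
We substitute $(1-2q)\cos\vartheta=\cos t$, so that $t$ ranges over $[\vartheta,\pi-\vartheta]$. On this range, the condition is $|t-t_j|\leq\vartheta$. The ratio at $\theta$ is therefore at most $\sec^2\vartheta$ exactly when the $k$ intervals $[t_j-\vartheta,t_j+\vartheta]$ cover $[\vartheta,\pi-\vartheta]$. This requires $2k\vartheta\geq\pi-2\vartheta$, that is, $\vartheta\geq\pi/(2k+2)$. Equality is attained for all $\theta$ simultaneously by $t_j=j\pi/(k+1)$, which gives $p_j=\sin^2(j\pi/(2k+2))$.
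\end{proof}

\end{document}
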